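# A RECURRENCE CRITERION FOR INTEGRATING ANTITHETIC SCHEMES, CONDITIONING, AND CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when variance reduction techniques can remove together the response components that they remove separately. The building blocks are one conditional expectation with an atomless conditioning vector, finitely many antithetic schemes that each average over a finite group, and finitely many control variates. All adaptive estimators compete, and cost is the number of runs. The criterion is worst-case mean squared error over a variance-bounded class of sums of removable components and a residual.

The techniques generate a random walk. When the residual has positive weight, the optimal variance parameter lies between an escape rate of this walk and twice that rate. It therefore vanishes with the residual if and only if the walk is recurrent. When the schemes generate a group acting freely on the conditioning vector, the optimal parameter equals the escape rate, and an unbiased estimator built from random spanning forests attains it. In that case, without residual or controls, the optimal error with $n$ runs is eventually zero or has exact order $n^{-2}$, $1/(n\log n)$, or $1/n$.

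## 1 INTRODUCTION

Different variance reduction techniques (VRTs) remove different parts of the variation in a simulation response. Avramidis and Wilson (1993, 1996) combined conditional expectation, correlation induction, and control variates in pairs. They sought to measure what integration can deliver and to find general conditions for its success. Later work analyzes further combinations (Hickernell, Lemieux, and Owen 2005; Owen 2008; L'Ecuyer, Puchhammer, and Ben Abdellah 2022) and unifies antithetic constructions (Casarin et al. 2024). Transformations that generate a finite group can be combined by averaging over it (Andréasson and Dahlquist 1972). These results concern particular strategies. We know of no earlier result that bounds what every strategy can achieve with given techniques, or that decides whether a successful one exists.

We answer both questions, in the worst-case sense of §2.4, for one atomless conditioning vector, finitely many finite antithetic groups, and finitely many controls. The techniques can be fully integrated exactly when the random walk that they generate is recurrent (Proposition 4). For free group actions we also obtain the exact optimal constant and classify the possible rates (Propositions 5 and 6). For example, three generic reflections of the random numbers can be fully integrated, but four cannot.

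Several of our tools are classical. Random test integrands go back to Bakhvalov (1959), and Mathé (1995) found the optimal error for an unstructured mean-square ball. The variance of a reversible time average appears in Kipnis and Varadhan (1986), and the link between the range and the escape probability of a walk appears in Spitzer (1976). Our lower bound is related to the flow criterion for transience of Lyons (1983) and to the obstruction to stationary gradient fields in van Enter and Külske (2008). The forest identity (5) is known on finite graphs (Avena and Gaudillière 2018), where Pilavcı et al. (2021) use it to smooth signals. What is new is the recurrence criterion, the reweighted forest design, and its optimality.

Section 2 formulates the problem. Section 3 constructs the integrated strategies, and Section 4 compares them with all other estimators. Section 5 treats families of reflections, and Section 6 lists open questions.

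## 2 NOTATION AND BACKGROUND

The response $Y=y(\mathbf U)$ has finite variance and unknown mean $\theta$. The input vector $\mathbf U$ has a known distribution and may consist of random numbers or of variates generated from them. All maps are Borel. A technique *removes* a mean-zero component if it estimates the mean of that component without error.

### 2.1 Conditional Expectation

Let $\mathbf X=x(\mathbf U)$ be a conditioning vector with values in $\mathcal X$ and distribution $\mu$. We assume throughout that $\mu$ has no atoms. Put $h(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$. Replacing $Y$ by $h(\mathbf X)$ removes every $W$ with $E[W\mid\mathbf X]=0$. The choice $\mathbf X=\mathbf U$ means that no conditioning is used. We write $\mu(f)$ for the mean and $\langle\cdot,\cdot\rangle$ for the inner product in $L^2(\mu)$.

### 2.2 Correlation Induction

An *antithetic scheme* is a finite group of bijections that preserve the distribution of $\mathbf U$. We are given $K$ schemes $H_1,\dots,H_K$. Scheme $i$ replaces $Y$ by

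$$A_iY=|H_i|^{-1}\sum_{\tau\in H_i}y(\tau\mathbf U).$$

The operator $A_i$ is an orthogonal projection, and the scheme removes every $Y_i$ with $A_iY_i=0$. Examples include antithetic variates on any subset of the inputs, rotation sampling (Fishman and Huang 1983), randomly shifted lattice rules, exchanges of random-number streams, and sign changes of normal inputs in any orthonormal basis.

EXAMPLE 1. Let $\mathbf X=\mathbf U$ be uniform on $[0,1)^d$, and let $H_i$ consist of the identity and the reflection $\tau_i\mathbf u=\mathbf c_i-\mathbf u \pmod 1$. The choice $\mathbf c_i=\mathbf 0$ gives ordinary antithetic variates. We take the $\mathbf c_i$ to be generic: no nontrivial integer combination of $\mathbf c_2-\mathbf c_1,\dots,\mathbf c_K-\mathbf c_1$ lies in $\mathbb Z^d$. ∎

### 2.3 Control Variates

Let $\mathcal C$ be a known finite-dimensional space of functions of $\mathbf U$ with mean zero and finite variance. The components removed by stratified sampling or Latin hypercube sampling of a fixed size are constant on the cells of a finite partition, so they can be included in $\mathcal C$.

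### 2.4 The Integration Problem

Fix weights $a_1,\dots,a_K>0$ with sum $a$, a residual weight $\kappa\ge0$, and a bound $B<\infty$. Let $\mathcal Y_\kappa$ be the class of responses

$$Y=\theta+W+C+Y_0+Y_1+\dots+Y_K$$

whose parts satisfy the following conditions:

- (a) $\theta$ is arbitrary and $E[W\mid\mathbf X]=0$.
- (b) $C\in\mathcal C$ and $\operatorname{Var}(C)\le B$.
- (c) $E[Y_0]=0$, $A_iY_i=0$ for $i\ge1$, and

$$\operatorname{Var}(Y_0)/\kappa+\sum_{i=1}^K\operatorname{Var}(Y_i)/a_i\le1. \tag{1}$$

When $\kappa=0$, we require $Y_0=0$. Every random part other than the residual $Y_0$ is thus removed by one of the techniques.

A *run* evaluates $y$ or $h$ at one point. An *estimator with budget $n$* makes at least one run and, for every response, at most $n$ runs in expectation. It may be randomized, adaptive, nonlinear, and biased. It knows the techniques and the class, but not the decomposition of $Y$. Define

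$$R_n(\kappa)=\inf_{\hat\theta}\ \sup_{Y\in\mathcal Y_\kappa}E[(\hat\theta-\theta)^2],$$

where the supremum includes all pointwise versions of $y$ and $h$. A uniform criterion is needed because ever finer stratification gives variance $o(1/n)$ for each fixed response.

We say that the techniques can be *fully integrated* if

$$\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ nR_n(\kappa)=0.$$

### 2.5 The Induced Walk

Define a continuous-time Markov process $\{\mathbf X_t\}$ on $\mathcal X$ as follows. At rate $a_i$, draw $\mathbf U$ conditionally on the current state, draw $\tau$ uniformly from $H_i$, and move to $x(\tau\mathbf U)$. This process is reversible with respect to $\mu$. Its generator is $-L$, where for $\Phi=\phi(\mathbf X)$,

$$L\phi(\mathbf X)=\sum_i a_iE[\Phi-A_i\Phi\mid\mathbf X],\qquad \langle\phi,L\phi\rangle=\sum_i a_iE[(\Phi-A_i\Phi)^2]. \tag{2}$$

For $\lambda>0$, the operator $G_\lambda=(\lambda+L)^{-1}$ has a nonnegative kernel of total mass $1/\lambda$. Write $\|f\|_\lambda^2=\langle f,G_\lambda f\rangle$. For $\lambda\ge0$, put

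$$g_\lambda(\mathbf x)=E_{\mathbf x}\int_0^\infty e^{-\lambda t}\,1_{\{\mathbf X_t=\mathbf x\}}\,dt,\qquad \gamma(\lambda)=\mu(1/g_\lambda).$$

We call $\gamma(\lambda)$ the *escape rate* of the walk killed at rate $\lambda$. Since $\lambda\le1/g_\lambda\le\lambda+a$, we have $\gamma(\lambda)\downarrow\gamma(0)$ as $\lambda\downarrow0$. The walk is *recurrent* if $g_0=\infty$ almost everywhere, that is, if $\gamma(0)=0$.

We speak of the *free case* when two conditions hold. First, each $H_i$ acts on $\mathcal X$ with $x(\tau\mathbf u)=\tau x(\mathbf u)$. Second, in the group $\Gamma$ of maps of $\mathcal X$ so generated, every element other than the identity $e$ fixes only a null set. Without conditioning, this is automatic for orthogonal maps of standard normal inputs and for affine maps of random numbers modulo 1.

In the free case $\mathbf X_t=\sigma_t\mathbf X_0$, where $\{\sigma_t\}$ is a walk on $\Gamma$. Its jump rates are symmetric and invariant under right multiplication. Its Green matrix $\mathbf G_\lambda$ is symmetric, has row sums $1/\lambda$, and satisfies

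$$G_\lambda f(\mathbf x)=\sum_\sigma\mathbf G_\lambda(e,\sigma)f(\sigma\mathbf x),\qquad 0\le\mathbf G_\lambda(\sigma,\sigma')\le\mathbf G_\lambda(e,e)=1/\gamma(\lambda).$$

EXAMPLE 1 (CONTINUED). The product of two reflections is a translation. We are in the free case, and the translations form a subgroup $\mathbb Z^{K-1}$ of index two in $\Gamma$. ∎

LEMMA 1. *(a) If $Y\in\mathcal Y_\kappa$ and $f(\mathbf X)=E[Y_0+\dots+Y_K\mid\mathbf X]$, then $\langle f,f\rangle\le\kappa+a$, and $\|f\|_\lambda\le1$ for every positive $\lambda\ge\kappa$.*

*(b) If $h=c+(\kappa+L)\phi$ with $c$ constant and $\langle\phi,(\kappa+L)\phi\rangle\le1$, then $h(\mathbf X)\in\mathcal Y_\kappa$.*

*Proof.* By (1), (2), and the Cauchy–Schwarz inequality,

$$\langle f,\phi\rangle=E[Y_0\Phi]+\sum_{i\ge1}E[Y_i(\Phi-A_i\Phi)]\le\langle\phi,(\kappa+L)\phi\rangle^{1/2}. \tag{3}$$

Taking $\phi=f$ and $\phi=G_\lambda f$ gives (a). For (b), take $C=0$, $Y_0=\kappa(\Phi-E[\Phi])$, and $Y_i=a_i(\Phi-A_i\Phi)$. By (2), these satisfy (1), and the remainder $W$ has conditional mean zero. ∎

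We need two published results about the free case. For the first, kill the walk on $\Gamma$ at rate $\lambda>0$ and enumerate $\Gamma$. Start with an empty forest. From the first vertex outside the forest, run the walk until it is killed or hits the forest. Erase its loops and add the resulting path. If the walk was killed, declare its last vertex a root. Repeating this step produces a rooted spanning forest.

RESULT 1 (Wilson 1996; Marchal 2000; Benjamini et al. 2001). *The law of the forest does not depend on the enumeration. Consider a tree with finite vertex set $F$ and a vertex $r\in F$. The probability that the forest contains this tree, with $r$ as a root, is $\lambda\det[\mathbf G_\lambda]_{F\times F}$ times the product of the jump rates along its edges.*

The second assertion is the product formula for loop-erased paths, applied with $F$ enumerated first. The Green's function factors in that formula are the successive pivots of the determinant.

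RESULT 2 (Varopoulos 1986; Hebisch and Saloff-Coste 1993; Woess 2000). *An irreducible symmetric walk with finitely many possible steps on an infinite group is recurrent if and only if the group has a finite-index subgroup $\mathbb Z^D$ with $D=1$ or $2$. In that case, the probability of being at the starting point at time $t\ge1$ has exact order $t^{-D/2}$.*

## 3 INTEGRATED STRATEGIES FOR VARIANCE REDUCTION

In this section we fix $\lambda>0$ and write $\gamma=\gamma(\lambda)$ and $f=h-\theta$.

### 3.1 Averaging Along the Walk

Generate $m=\lfloor n\lambda/\gamma\rfloor$ independent stationary copies of the walk, with independent exponential lifetimes $\zeta_1,\dots,\zeta_m$ of rate $\lambda$. The *random-walk* (RW) estimator is

$$\hat\theta_{\rm RW}(n)=\sum_{j=1}^m\int_0^{\zeta_j}h(\mathbf X_t^{(j)})\,dt\ \Big/\ \sum_{j=1}^m\zeta_j.$$

Values of $h$ are stored, so a state costs a run only at its first visit.

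PROPOSITION 1. *If $m\ge4$, then $\hat\theta_{\rm RW}(n)$ has budget $n$. For every response it is unbiased, and*

$$\operatorname{Var}[\hat\theta_{\rm RW}(n)]\le\frac{2m\lambda}{(m-2)(m-3)}\,\|f\|_\lambda^2=\frac{2\gamma+o(1)}{n}\,\|f\|_\lambda^2.$$

*Proof.* By stationarity,

$$E\int_0^{\zeta_1}\frac{dt}{g_\lambda(\mathbf X_t^{(1)})}=\frac\gamma\lambda.$$

Apply the strong Markov property at the first visit to each new state. The conditional expected contribution of that state to the integral is 1. Each copy therefore visits $\gamma/\lambda$ distinct states on average, which gives the budget.

Given the lifetimes, the integrals $I_j=\int_0^{\zeta_j}f(\mathbf X_t^{(j)})\,dt$ are independent with mean zero. This gives unbiasedness. Moreover,

$$E[I_1^2]=2\iint_{0<s<t}e^{-\lambda t}\langle f,e^{-(t-s)L}f\rangle\,ds\,dt=\frac2\lambda\|f\|_\lambda^2.$$

The variance is at most $mE[I_1^2]\,E[(\zeta_2+\dots+\zeta_m)^{-2}]$, and the last factor equals $\lambda^2/[(m-2)(m-3)]$. ∎

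### 3.2 Averaging Over Random Trees

The factor 2 arises because the walk gives its runs exponentially distributed weights. In the free case we can give all runs equal weight.

Let $T$ be the vertex set of the tree containing $e$ in the forest of Result 1. For finite $F\subset\Gamma$, put $v(F)=E[(\sum_{\sigma\in F}f(\sigma\mathbf X))^2]$.

LEMMA 2. *In the free case, $T$ is almost surely finite, and*

$$E[|T|^{-1}]=\lambda/\gamma,\qquad E[|T|^{-2}v(T)]=\lambda\|f\|_\lambda^2. \tag{4}$$

*Proof.* Enumerating $\sigma$ first shows that its root is $r$ with probability $\lambda\mathbf G_\lambda(\sigma,r)$. The expected number of vertices with root $r$ is therefore 1, so all trees are finite.

Now enumerate first a finite set $F$ containing $e$. Suppose that the paths started in $F$ form one tree with vertex set $F$. The conditional probability that no later path joins this tree depends only on $F$. By Result 1, $\Pr\{T=F,\text{ with root }r\}$ is then the same for all $r\in F$. The root is thus uniform given $T$, and

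$$E[|T|^{-1}1_{\{r\in T\}}]=\lambda\mathbf G_\lambda(e,r). \tag{5}$$

Taking $r=e$ gives the first identity.

Put $\rho(r)=E[f(\mathbf X)f(r\mathbf X)]$, so that

$$v(T)=\sum_r\rho(r)\sum_\sigma1_{\{\sigma\in T,\ r\sigma\in T\}}.$$

The law of the forest is invariant under right multiplication by $\sigma^{-1}$. Hence

$$E[|T|^{-2}1_{\{\sigma\in T,\ r\sigma\in T\}}]=E[|T|^{-2}1_{\{\sigma^{-1}\in T,\ r\in T\}}].$$

Summing over $\sigma$ gives the left side of (5). Therefore $E[|T|^{-2}v(T)]=\lambda\sum_r\mathbf G_\lambda(e,r)\rho(r)=\lambda\|f\|_\lambda^2$. The sums converge absolutely because $\rho$ is bounded. ∎

Let $\tilde T$ be obtained by generating copies of $T$ until one is accepted, with acceptance probability $|T|^{-2}$. Put $\ell=E|\tilde T|$. Dividing (4) by $E[|T|^{-2}]$ gives

$$E[|\tilde T|^2]=\ell\gamma/\lambda,\qquad E[v(\tilde T)]=\ell\gamma\|f\|_\lambda^2. \tag{6}$$

Fix $0<\eta\le1/4$ and put $m=\lfloor(1-\eta)n/\ell\rfloor$. Draw independent copies $\tilde T_1,\dots,\tilde T_m$, with total size $M$. Repeat the whole draw until $|M-m\ell|\le\eta n$. None of this requires a run. With independent $\mathbf X^{(1)},\dots,\mathbf X^{(m)}$ drawn from $\mu$, the *spanning-forest* (SF) estimator is

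$$\hat\theta_{\rm SF}(n)=\frac1M\sum_{j=1}^m\sum_{\sigma\in\tilde T_j}h(\sigma\mathbf X^{(j)}).$$

PROPOSITION 2. *In the free case, if $n\ge\gamma/(\lambda\eta^3)$, then $\hat\theta_{\rm SF}(n)$ uses at most $n$ runs. For every response it is unbiased, and*

$$\operatorname{Var}[\hat\theta_{\rm SF}(n)]\le\frac{\gamma}{(1-3\eta)^2n}\,\|f\|_\lambda^2.$$

*Proof.* By (6) and Jensen's inequality, $\ell\le\gamma/\lambda\le\eta^3n$. Hence $(1-2\eta)n\le m\ell\le(1-\eta)n$. For a single draw, $\operatorname{Var}(M)\le m\ell\gamma/\lambda\le\eta^3n^2$. By Chebyshev's inequality, the draw is retained with probability at least $1-\eta$. A retained draw satisfies $(1-3\eta)n\le M\le n$.

Given the trees, the estimator is unbiased with variance $M^{-2}\sum_jv(\tilde T_j)$. By (6), its variance is at most

$$\frac{m\ell\gamma\|f\|_\lambda^2}{(1-\eta)(1-3\eta)^2n^2},$$

and $m\ell\le(1-\eta)n$ completes the proof. ∎

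### 3.3 Adding Control Variates

PROPOSITION 3. *If $\lambda>0$ and $\lambda\ge\kappa$, there are unbiased estimators with budget $n$ and variance at most $[2\gamma(\lambda)+o(1)]/n$, uniformly on $\mathcal Y_\kappa$. In the free case, the bound improves to $[\gamma(\lambda)+o(1)]/n$.*

*Proof.* Following Avramidis and Wilson (1993), we condition the controls. Let $D_1,\dots,D_q$ be a basis of $\{E[C\mid\mathbf X]:C\in\mathcal C\}$ that is orthonormal for $\|\cdot\|_\lambda$. Put $b_j=\langle f,G_\lambda D_j\rangle$. By Lemma 1(a) and orthogonality, any coefficients $\hat b_j$ satisfy

$$\Big\|f-\sum_j\hat b_jD_j\Big\|_\lambda^2\le1+\sum_j(\hat b_j-b_j)^2.$$

Choose bounded mean-zero functions $\psi_j$ within $\epsilon$ of $G_\lambda D_j$ in $L^2(\mu)$. Let $\hat b_j$ be the average of $[h(\mathbf X)-h(\mathbf X')]\psi_j(\mathbf X)$ over $\lceil\sqrt n\rceil$ pilot pairs of independent draws from $\mu$. Then

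$$E[(\hat b_j-b_j)^2]\le\big(\epsilon^2+2n^{-1/2}\sup\psi_j^2\big)\langle f,f\rangle.$$

By Lemma 1(a), $\langle f,f\rangle$ is bounded on $\mathcal Y_\kappa$. The right side thus tends to zero uniformly if $\epsilon\to0$ slowly enough.

Spend the remaining budget on $h-\sum_j\hat b_jD_j$, which has mean $\theta$ given the pilot. Apply Proposition 1, or Proposition 2 with $\eta\to0$ slowly enough. ∎

## 4 SOME ASYMPTOTIC COMPARISONS

The lower bounds rest on one idea. No estimator can reduce the variance of pure noise. When the walk is transient, however, pure noise is a sum of removable components with bounded total variance.

### 4.1 Gaussian Test Responses

Take nested finite partitions $\mathcal P_m$ of $\mathcal X$ that separate points. Their largest cell probability tends to zero, since otherwise a nested sequence of cells would shrink to an atom. Let $\xi_m$ be the random function that takes independent standard normal values on the cells of $\mathcal P_m$.

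LEMMA 3. *If $s\ge0$ is bounded and $\lambda>0$, then $\mu(s\xi_m)\to0$ and $\|s\xi_m\|_\lambda^2\to\mu(s^2g_\lambda)$ in mean square.*

*Proof.* Let $\bar s=\sup s$, and let $\epsilon_m$ be the largest cell probability. The first variable has variance at most $\bar s^2\epsilon_m$.

The second is a Gaussian quadratic form with coefficients $q_{PP'}=\langle s1_P,G_\lambda(s1_{P'})\rangle\ge0$, indexed by pairs of cells. Each coefficient is at most $\bar s^2\epsilon_m/\lambda$, and their sum is at most $\bar s^2/\lambda$. The variance $2\sum q_{PP'}^2$ therefore tends to zero. The mean is

$$\int s(\mathbf x)\int_{P_m(\mathbf x)}s(\mathbf x')\,G_\lambda(\mathbf x,d\mathbf x')\,\mu(d\mathbf x),$$

where $P_m(\mathbf x)$ is the cell containing $\mathbf x$. These cells decrease to $\{\mathbf x\}$, and $G_\lambda(\mathbf x,\{\mathbf x\})=g_\lambda(\mathbf x)$. Dominated convergence completes the proof. ∎

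Let $S_1,\dots,S_J$ partition $\mathcal X$. Let $\beta_1,\dots,\beta_J$ be independent $N(0,b^2)$ variables, and put $|\beta|=\max_j|\beta_j|$. Consider test responses $h_m(\mathbf X)$ with

$$h_m=\sum_j\beta_j1_{S_j}+\Xi_m.$$

Here $\Xi_m$ is independent of $\beta$, is a finite combination of bounded functions with centered Gaussian coefficients, and satisfies $\mu(\Xi_m)=0$. Thus $\theta=\sum_j\mu(S_j)\beta_j$.

Suppose that the covariance function of $\Xi_m$ converges pointwise to a strictly positive definite function $k$. The *limit model* is the corresponding family of finite-dimensional normal laws.

LEMMA 4. *Suppose that $\Pr\{h_m(\mathbf X)\in\mathcal Y_\kappa\mid\beta\}\to1$ whenever $|\beta|\le A$. Suppose that in the limit model, the conditional variance of $\theta$ given the values at any $N\ge1$ points is at least $V(N)$, where $V$ is convex and nonincreasing. Then*

$$R_n(\kappa)\ge V(n)-4E[|\beta|^2\,1_{\{|\beta|>A\}}].$$

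*Proof.* Fix an estimator with budget $n$ and worst-case error $R$. On a test response, both kinds of run evaluate $h_m$. We may assume that no point is evaluated twice.

Project the estimate onto $[-A,A]$. If $|\beta|\le A$, this does not increase the error and bounds it by $2A$. Otherwise the error is at most $2|\beta|$.

The chosen points and the stopping decision depend on $h_m$ only through earlier observations. The posterior variance $V_m$ of $\theta$ is therefore the normal conditional variance computed as if those points were fixed. No estimate has mean squared error below $E[V_m]$, so

$$E[V_m]\le R+4A^2\Pr\{|\beta|\le A,\ h_m(\mathbf X)\notin\mathcal Y_\kappa\}+4E[|\beta|^2\,1_{\{|\beta|>A\}}]. \tag{7}$$

To pass to the limit, fix the estimator's internal random numbers. Its first $j$ points are then functions of the observations $\mathbf z=(z_1,\dots,z_j)$. Wherever the covariance matrix at those points is nonsingular, the law of $\mathbf z$ has the corresponding normal density. For each $\mathbf z$, that density and the conditional variance converge to their values in the limit model.

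The limiting densities describe the experiment in which each observation is drawn from its limiting conditional normal law given the earlier ones. Fatou's lemma, applied to each event $\{N>j\}$, shows that $E[N]\le n$ in this experiment. In particular, the experiment stops. A second application of Fatou's lemma, followed by Jensen's inequality, gives $\liminf_mE[V_m]\ge E[V(N)]\ge V(n)$. The result now follows from (7). ∎

We record one calculation for $J=1$. Suppose that all weight vectors $\mathbf w$ on $N$ given points satisfy

$$\mathbf w^Tk\mathbf w\ge c^2(1/N-\epsilon)\Big(\sum_jw_j\Big)^2 \tag{8}$$

for some $\epsilon\ge0$. Minimizing over the value of $\sum_jw_j$ shows that the conditional variance of $\theta$ satisfies

$$\min_{\mathbf w}\Big\{b^2\Big(1-\sum_jw_j\Big)^2+\mathbf w^Tk\mathbf w\Big\}\ge\frac{b^2c^2}{b^2+c^2}\Big(\frac1N-\epsilon\Big). \tag{9}$$

### 4.2 The Recurrence Criterion

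PROPOSITION 4. *For the techniques of Section 2 and every $\kappa>0$,*

$$\gamma(\kappa)\le\liminf_{n\to\infty}nR_n(\kappa)\le\limsup_{n\to\infty}nR_n(\kappa)\le2\gamma(\kappa).$$

*The techniques can be fully integrated if and only if the induced walk is recurrent.*

*Proof.* The upper bound is Proposition 3 with $\lambda=\kappa$.

For the lower bound, let $s$ take positive constant values $s_j$ on the sets of a partition $S_1,\dots,S_J$, with $\mu(s^2g_\kappa)<1$. Take $\Xi_m=s\xi_m-\mu(s\xi_m)$. Its limiting covariance is $s(\mathbf x)^21_{\{\mathbf x=\mathbf x'\}}$.

If $|\beta|\le A$, then

$$\Big\|\sum_j\beta_j1_{S_j}+s\xi_m\Big\|_\kappa\le A\kappa^{-1/2}+\|s\xi_m\|_\kappa.$$

For a small fixed $A>0$, Lemma 3 shows that the right side is at most 1 with probability tending to one. On that event, Lemma 1(b) with $\phi=G_\kappa(\sum_j\beta_j1_{S_j}+s\xi_m)$ gives $h_m(\mathbf X)\in\mathcal Y_\kappa$.

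Suppose that $N_j$ of the $N$ points lie in $S_j$. By the Cauchy–Schwarz inequality, the limiting conditional variance of $\theta$ satisfies

$$\sum_j\frac{\mu(S_j)^2s_j^2}{N_j+s_j^2/b^2}\ge\frac{\mu(s)^2}{N+b^{-2}\sum_js_j^2}.$$

Apply Lemma 4 with $b=n^{-1/4}$. Its correction term is $o(1/n)$, so $\liminf_nnR_n(\kappa)\ge\mu(s)^2$. Letting $s$ increase to $\gamma(\kappa)^{-1/2}/g_\kappa$ gives the lower bound. The criterion follows from $\gamma(\kappa)\downarrow\gamma(0)$. ∎

In particular, without conditioning, any two schemes of size two can be fully integrated. Their walk moves on a path or a cycle with bounded symmetric rates, so it is recurrent. With conditioning, even one scheme can fail.

EXAMPLE 2. Generate an Erlang variate as $X=-\log(U_1U_2)$, condition on it, and use antithetic variates with $a_1=1$ and no controls. Given $X=x$, the inputs are $e^{-xS}$ and $e^{-x(1-S)}$ with $S$ uniform. The antithetic value of $X$ is a nonconstant analytic function of $S$, so its law has no atoms. The walk leaves at rate $1/2$ and never returns, giving $\gamma(\kappa)=\kappa+1/2$. By Lemma 1(a), conditioning alone has variance parameter at most $\kappa+1$. No strategy improves its worst-case parameter by more than a factor of two.

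The response $Y=U_1+U_2$ shows the conflict directly. Antithetic variates give it zero variance. Its conditional expectation $2(1-e^{-X})/X$ has a nonconstant antithetic average. Thus the first inequality in Proposition 1 of Avramidis and Wilson (1993) needs an additional hypothesis, for instance that $\mathbf X$ determines the random numbers used to generate it. ∎

### 4.3 The Exact Constant and the Possible Rates

PROPOSITION 5. *In the free case, for every $\kappa\ge0$,*

$$nR_n(\kappa)\ge\gamma(\kappa)\ \text{ for all }n,\qquad \lim_{n\to\infty}nR_n(\kappa)=\gamma(\kappa).$$

*Unbiased spanning-forest estimators, with controls as in §3.3, attain the limit. Moreover, if $\Gamma$ is infinite or $\kappa>0$, then every positive $\lambda\ge\kappa$ satisfies*

$$R_n(\kappa)\ge\gamma(\lambda)/n-2(\lambda-\kappa). \tag{10}$$

*Proof.* We first prove (10). The points fixed by some nonidentity element form an invariant null set. We let the test responses vanish there. Runs at those points are then uninformative, so we may delete the set.

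Put $\delta=\lambda-\kappa$ and choose $0<c^2<\gamma(\lambda)$. Let $\Xi_m$ be the function

$$c(\kappa+L)G_\lambda\xi_m=c(\xi_m-\delta G_\lambda\xi_m)$$

minus its $\mu$-mean. That mean tends to zero by Lemma 3. For $\phi=cG_\lambda\xi_m$, the same lemma gives

$$\langle\phi,(\kappa+L)\phi\rangle\le c^2\|\xi_m\|_\lambda^2\to c^2/\gamma(\lambda)<1.$$

Take $J=1$. By Lemma 1(b), the membership hypothesis of Lemma 4 holds for every $A$.

Each orbit is a copy of $\Gamma$. Regard $\mathbf G_\lambda$ as a matrix indexed by $\mathcal X$, with one block for each orbit. By dominated convergence, the limiting covariance is $k=c^2(\mathbf I-\delta\mathbf G_\lambda)^2$.

To see that $k$ is strictly positive definite, suppose that a finitely supported $\mathbf w$ satisfies $\mathbf w=\delta\mathbf G_\lambda\mathbf w$. Then $(\kappa+L)\mathbf w=0$ on each orbit. If $\kappa>0$, this forces $\mathbf w=0$. If $\kappa=0$, it makes $\mathbf w$ constant on infinite orbits, and again $\mathbf w=0$.

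For $\mathbf w$ supported on $N$ points, we have $\mathbf w^T\mathbf G_\lambda\mathbf w\le N\,\mathbf w^T\mathbf w/\gamma(\lambda)$. Therefore

$$\mathbf w^Tk\mathbf w\ge c^2[1-2\delta N/\gamma(\lambda)]\,\mathbf w^T\mathbf w.$$

This gives (8) with $\epsilon=2\delta/\gamma(\lambda)$; if the bracket is negative, (8) is trivial. Apply (9) and Lemma 4. Letting $A\to\infty$, then $b\to\infty$, and then $c^2\uparrow\gamma(\lambda)$ proves (10).

For $\kappa>0$, take $\lambda=\kappa$ in (10) and in Proposition 3. For $\kappa=0$, let $\lambda\downarrow0$ in (10), and let $\lambda$ decrease sufficiently slowly with $n$ in Proposition 3. If $\Gamma$ is finite and $\kappa=0$, the lower bound is trivial because $\gamma(0)=0$. ∎

PROPOSITION 6. *In the free case with no controls, exactly one of the following holds.*

- *(a) $\Gamma$ is finite, and $R_n(0)=0$ for $n\ge|\Gamma|$.*
- *(b) $\Gamma$ has a finite-index subgroup $\mathbb Z$, and $R_n(0)$ has exact order $n^{-2}$.*
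- *(c) $\Gamma$ has a finite-index subgroup $\mathbb Z^2$, and $R_n(0)$ has exact order $1/(n\log n)$.*
- *(d) $\Gamma$ is of none of these types, and $nR_n(0)\to\gamma(0)>0$.*

*Proof.* By (3), $h-\theta$ is orthogonal to all $\Gamma$-invariant functions. If $\Gamma$ is finite, averaging over one random orbit therefore gives $\theta$, which proves (a). Part (d) follows from Result 2 and Proposition 5.

In case (b), Result 2 shows that $\gamma(\lambda)$ has exact order $\lambda^{1/2}$ as $\lambda\downarrow0$. Put $\lambda=\alpha/n^2$. For a large constant $\alpha$, Proposition 2 applies with $\eta=1/4$ and, with Lemma 1(a), gives the upper bound. For a small constant $\alpha$, inequality (10) gives the lower bound.

In case (c), $\gamma(\lambda)$ has exact order $1/\log(1/\lambda)$. Use $\lambda=1/n$ in Proposition 2 and $\lambda=1/n^2$ in (10). ∎

## 5 AN APPLICATION

### 5.1 Integrating Several Reflections

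Consider $K$ distinct schemes of size two in the free case, with $a_i=1$ and no conditioning, controls, or residual. The walk jumps at rate $K/2$. Hence

$$\lim_{n\to\infty}nR_n(0)=(K/2)\,p_{\rm esc},$$

where $p_{\rm esc}$ is the probability that the walk never returns to its starting point.

EXAMPLE 1 (CONTINUED). Table 1 shows what Proposition 6 gives for generic reflections of the random numbers.

Table 1: Optimal Mean Squared Error for $K$ Generic Reflections.

| $K$ | Graph of the walk | $R_n(0)$ |
|---|---|---|
| 1 | single edge | $0$ for $n\ge2$ |
| 2 | line | order $n^{-2}$ |
| 3 | hexagonal lattice | order $1/(n\log n)$ |
| 4 | diamond lattice | $[1.1155\ldots+o(1)]/n$ |

For $K=4$, two consecutive steps cancel with probability $1/4$ and otherwise form one step on the face-centered cubic lattice. The expected number of visits to the origin of that lattice is $1.34466\ldots$ (Watson 1939). Thus $1/p_{\rm esc}=(4/3)(1.34466\ldots)$. ∎

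EXAMPLE 3. Let $\mathbf U$ be standard normal in dimension $d\ge3$. For $i=1,2,3$, let scheme $i$ be the orthogonal reflection that reverses one linear combination of the inputs. In an activity network with normal durations, this could be a centered path length.

In the basis of the three directions, the matrices of these reflections are polynomials in the pairwise cosines. Substituting $-1$ for each cosine gives the faithful geometric representation of the free product of three groups of order two (Humphreys 1990, §5.4). For almost every triple of directions, therefore, no nontrivial reduced word is the identity. The walk then moves on the three-regular tree, where $p_{\rm esc}=1/2$, and $nR_n(0)\to3/4$. Any two of these schemes can be fully integrated, but the three together cannot. ∎

### 5.2 Smooth Responses With Many Inputs

The test responses of Section 4 are rough. With many inputs, the same bound can already hold for smooth two-factor interactions. In Example 1, let $R_n^{(d)}(\kappa)$ be the optimal error over those members of $\mathcal Y_\kappa$ that are linear combinations of the functions

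$$1,\qquad \cos2\pi(u_j-u_l),\qquad \sin2\pi(u_j-u_l)\qquad(1\le j<l\le d).$$

The escape rate $\gamma(\kappa)$ does not depend on $d$.

PROPOSITION 7. *In Example 1, fix $K$ and $\kappa>0$, and draw the coordinates of the $\mathbf c_i$ independently and uniformly. Almost surely, for every $n$,*

$$\liminf_{d\to\infty}\ nR_n^{(d)}(\kappa)\ge\gamma(\kappa).$$

*Proof.* Let $\Xi$ combine the displayed sines and cosines with independent centered normal coefficients of variance $1/\binom d2$. Its covariance is

$$k_d(\mathbf u,\mathbf u')=\frac{d\,|\psi(\mathbf u)^*\psi(\mathbf u')|^2-1}{d-1},\qquad \psi(\mathbf u)=d^{-1/2}(e^{2\pi\mathrm i u_j})_{j\le d}.$$

For weights on $N$ points, the Hermitian matrix $\sum_rw_r\psi(\mathbf u_r)\psi(\mathbf u_r)^*$ has rank at most $N$ and trace $\sum_rw_r$. Its squared Frobenius norm is therefore at least $(\sum_rw_r)^2/N$. Thus $c^2k_d$ satisfies (8) with $\epsilon=1/(d-1)$.

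Each sine–cosine pair spans a $\Gamma$-invariant plane, and these planes are orthogonal. Hence $\|\Xi\|_\kappa^2$ is an average of $\binom d2$ independent terms with uniformly bounded variances. Its mean is

$$\sum_\sigma\mathbf G_\kappa(e,\sigma)\,E[k_d(\mathbf U,\sigma\mathbf U)].$$

The expectation in this sum equals 1 for $\sigma=e$ and 0 for a reflection. A nontrivial translation has independent uniform coordinates, so its term tends to zero almost surely by the strong law of large numbers. By dominated convergence, $\|\Xi\|_\kappa^2\to1/\gamma(\kappa)$ in probability.

For $c^2<\gamma(\kappa)$, Lemma 1(b) now places $\beta_1+c\Xi$ in the restricted class with probability tending to one. Inequality (7) applies directly to this Gaussian response. Combine it with (9) and Jensen's inequality. Then let $d$, $A$, and $b$ tend to infinity in that order, and let $c^2\uparrow\gamma(\kappa)$. ∎

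## 6 CONCLUSIONS AND RECOMMENDATIONS

For one atomless conditioning vector, finite antithetic groups, and finitely many controls, the worst-case value of integration is governed by the induced walk. Full integration is possible exactly when that walk is recurrent. In the free case, its escape rate is the optimal variance parameter, and equal-weight averages over reweighted random trees attain it.

Outside the free case, our bounds differ by a factor of two, and we do not know the exact constant. Our cost model counts runs and ignores the work of generating the walks and trees. Numerical experiments are needed to assess that overhead and the gains on particular models.

Two extensions deserve study. One would allow the estimator to evaluate several different conditional expectations, such as those from different cutsets of an activity network. The other would treat Latin hypercube sampling with a growing number of strata, whose removable components no longer lie in a fixed finite-dimensional space.
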